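# A composition law for Kullback–Leibler balls and the metrics it generates

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Call a pair $(a,b)$ achievable for distributions $P,Q$ if some $R$ has $D(P\|R)\le a^2$ and $D(Q\|R)\le b^2$. We prove that achievable pairs for $P,S$ and for $S,Q$ combine to one for $P,Q$ by adding the values of $a+b$ and of $a^2-b^2$. Every other valid scale invariant rule gives a larger $a+b$. For a monotone norm $\Phi$, the smallest value of $\Phi$ on achievable pairs obeys the triangle inequality exactly when $(1,1)$ minimizes $\Phi$ on the segment $a+b=2$. The Jensen–Shannon metric is the Euclidean case. The law and the resulting metrics extend to the states of every $C^*$-algebra, with or without a trace.**

## I. Introduction

Endres and Schindelin [3] proved that
$$D_{PQ}=\sqrt{D\big(P\,\big\|\,\tfrac{P+Q}2\big)+D\big(Q\,\big\|\,\tfrac{P+Q}2\big)}$$
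is a metric. This number describes one point on the trade-off curve between $D(P\|R)$ and $D(Q\|R)$. Our aim is a triangle inequality for the whole curve (Theorem 1). It determines exactly which monotone norms turn the curve into a distance obeying the triangle inequality (Theorem 2). Among scale invariant rules it has the smallest possible sum of radii (Theorem 4).

We work with finite alphabets first, and then pass to arbitrary measurable spaces and operator algebras (Theorem 3). To our knowledge, even the metric property of $D_{PQ}$ was previously available for operator algebras only in the presence of a trace [14], [16], [17].

## II. Motivation

This section introduces the quantities through a coding problem. Logarithms are natural, and $\mathcal F_N$ is the set of distributions on $N\ge2$ letters.

A code designed for $R$ wastes $D(P\|R)$ nats per letter on the source $P$. If one code has to serve two sources, the attainable guarantees form the set
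$$\mathcal A(P,Q)=\{(a,b)\in[0,\infty)^2:\ D(P\|R)\le a^2,\ D(Q\|R)\le b^2\text{ for some }R\}.\tag1$$
Thus $(a,b)\in\mathcal A(P,Q)$ says that two Kullback–Leibler balls, around $P$ and around $Q$, intersect.

Call a norm $\Phi$ on $\mathbb R^2$ *monotone* if it is nondecreasing in each variable on $[0,\infty)^2$. Taking it as the cost of a guarantee, we obtain
$$d_\Phi(P,Q)=\inf\{\Phi(a,b):(a,b)\in\mathcal A(P,Q)\}.\tag2$$
We write $d_p$ when $\Phi=(a^p+b^p)^{1/p}$, also for $0<p<1$ and $p=\infty$. Then $d_2=D_{PQ}$. Symmetrizations of this variational kind were proposed by Nielsen [9].

Suppose now that one code serves $P$ and $S$ with guarantee $(a_1,b_1)$, and another serves $S$ and $Q$ with guarantee $(a_2,b_2)$. If $\sqrt D$ were a Euclidean distance, any two radii with sum $a_1+b_1+a_2+b_2$ would be attainable for $P$ and $Q$. Since $D$ is asymmetric, it matters how this sum is split. We define $(a,b)=(a_1,b_1)\oplus(a_2,b_2)$ by
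$$a+b=\sum_{i=1}^2(a_i+b_i),\qquad a^2-b^2=\sum_{i=1}^2(a_i^2-b_i^2).\tag3$$
With $T_i=a_i+b_i$ and $T=T_1+T_2>0$, the solution is
$$\begin{aligned}a&=a_1+\tfrac{T_2}T(b_1+a_2)=a_2+\tfrac{T_1}T(a_1+b_2),\\ b&=b_2+\tfrac{T_1}T(b_1+a_2)=b_1+\tfrac{T_2}T(a_1+b_2).\end{aligned}\tag4$$
For $T=0$ we put $a=b=0$. The operation is continuous and homogeneous, and $a\ge a_i$, $b\ge b_i$. The next section shows that $(a,b)$ is always attainable.

## III. Proof of the composition law and of metric properties of $d_\Phi$

We use the compensation identity (see [15]). For distributions $W_1,\dots,W_n$, a probability vector $w$ and the mixture $M_w=\sum w_iW_i$, it reads
$$\sum w_iD(W_i\|R)=\sum w_iD(W_i\|M_w)+D(M_w\|R).\tag5$$
Terms with $w_i=0$ are omitted.

*Definition 1:* Let $\alpha,\beta>0$. For numbers $p,q>0$ and distributions $P,Q$, put $m=\frac{\alpha p+\beta q}{\alpha+\beta}$, $M=\frac{\alpha P+\beta Q}{\alpha+\beta}$ and
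$$K_{\alpha,\beta}(p,q)=\alpha\log\frac mp+\beta\log\frac mq,\qquad I_{\alpha,\beta}(P,Q)=\alpha D(P\|M)+\beta D(Q\|M).$$

Theorem 1 rests on the following inequality, whose free parameter $z$ will sweep out the trade-off curve.

*Lemma 1:* Let $a_i,b_i>0$, $(a,b)=(a_1,b_1)\oplus(a_2,b_2)$ and $-1/b<z<1/a$. Put
$$\alpha=\tfrac1a-z,\quad\beta=\tfrac1b+z,\quad\alpha_i=\tfrac1{a_i}-z,\quad\beta_i=\tfrac1{b_i}+z.\tag6$$
These weights are positive, and for all $p,q,s>0$,
$$K_{\alpha,\beta}(p,q)\le K_{\alpha_1,\beta_1}(p,s)+K_{\alpha_2,\beta_2}(s,q).$$

*Proof:* By (4), $\alpha_i\ge\alpha>0$ and $\beta_i\ge\beta>0$. For $-\alpha<y<\beta$ let
$$F_{\alpha,\beta}(y)=(\alpha+y)\log\Big(1+\frac y\alpha\Big)+(\beta-y)\log\Big(1-\frac y\beta\Big).$$
This function is convex, and it vanishes at $0$ together with its derivative. We have
$$K_{\alpha,\beta}(p,q)=\max_{-\alpha<y<\beta}\Big[y\log\frac pq-F_{\alpha,\beta}(y)\Big],\tag7$$
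because the bracket is stationary where $\alpha+y=\alpha p/m$ and $\beta-y=\beta q/m$, and takes the stated value there.

Fix $y\in(-\alpha,\beta)$ and put $\rho(x)=1/(1+(y-z)x)$. The denominator is positive at $x=-b$ and $x=a$, so $\rho$ is convex on $[-b,a]$. Differentiation gives
$$F''_{\alpha,\beta}(y)=a\rho(a)+b\rho(-b),\qquad F''_{\alpha_i,\beta_i}(y)=a_i\rho(a_i)+b_i\rho(-b_i).$$
Let $\ell$ be the affine function that agrees with $\rho$ at $-b$ and $a$. All four points $a_i,-b_i$ lie in $[-b,a]$, where $\rho\le\ell$. Hence
$$\sum_iF''_{\alpha_i,\beta_i}(y)\le\sum_i\big[a_i\ell(a_i)+b_i\ell(-b_i)\big]=a\ell(a)+b\ell(-b)=F''_{\alpha,\beta}(y),$$
where the middle equality is (3).

Integrating twice from $0$ yields $F_{\alpha,\beta}\ge F_{\alpha_1,\beta_1}+F_{\alpha_2,\beta_2}$ on $(-\alpha,\beta)$. Insert this and $\log\frac pq=\log\frac ps+\log\frac sq$ into (7), and maximize the two parts separately. ◇

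We come to the main result.

*Theorem 1:* Let $P,Q,S\in\mathcal F_N$. If $(a_1,b_1)\in\mathcal A(P,S)$ and $(a_2,b_2)\in\mathcal A(S,Q)$, then
$$(a_1,b_1)\oplus(a_2,b_2)\in\mathcal A(P,Q).$$
The distribution $R$ in (1) can be taken to be a mixture of $P$ and $Q$.

*Proof:* We need two lemmas. The first is a form of the classical redundancy–capacity theorem (see [2]).

*Lemma 2:* For distributions $W_1,\dots,W_n$ and real numbers $c_1,\dots,c_n$, the following are equivalent.

1. Some $R$ satisfies $D(W_i\|R)\le c_i$ for all $i$.
2. $\sum w_iD(W_i\|M_w)\le\sum w_ic_i$ for all probability vectors $w$.
3. Some mixture $R=M_w$ satisfies $D(W_i\|R)\le c_i$ for all $i$.

*Proof:* By (5), 1 implies 2, and clearly 3 implies 1. Assume 2. The sets $U_i=\{w:D(W_i\|M_w)\le c_i\}$ are closed, since $D$ is lower semicontinuous. Every $w$ belongs to some $U_i$ with $w_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma [8], closed subsets of a simplex with this property have a common point. ◇

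*Lemma 3:* With the weights (6),
$$I_{\alpha,\beta}(P,Q)\le I_{\alpha_1,\beta_1}(P,S)+I_{\alpha_2,\beta_2}(S,Q).$$

*Proof:* We integrate over shifts, as in [14], [16]. Let $\eta(x)=x\log x$ and
$$L_{\alpha,\beta}(p,q)=\alpha\eta(p)+\beta\eta(q)-(\alpha+\beta)\eta(m),$$
so that $I_{\alpha,\beta}(P,Q)=\sum_jL_{\alpha,\beta}(p_j,q_j)$. The function $t\mapsto L_{\alpha,\beta}(p+t,q+t)$ is continuous on $[0,\infty)$, is $O(1/t)$ at infinity, and has derivative $-K_{\alpha,\beta}(p+t,q+t)$ for $t>0$. Therefore
$$L_{\alpha,\beta}(p,q)=\int_0^\infty K_{\alpha,\beta}(p+t,q+t)\,dt\qquad(p,q\ge0).\tag8$$
Apply Lemma 1 under the integral and sum over $j$. ◇

Suppose first that all $a_i,b_i$ are positive. Lemma 3, the implication 1⇒2 of Lemma 2, and (3) give
$$\begin{aligned}I_{\alpha,\beta}(P,Q)&\le\sum_i(\alpha_ia_i^2+\beta_ib_i^2)=\sum_i\big[a_i+b_i-z(a_i^2-b_i^2)\big]\\&=a+b-z(a^2-b^2)=\alpha a^2+\beta b^2.\end{aligned}$$
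As $z$ runs through $(-1/b,1/a)$, the ratio $\alpha/\beta$ takes every positive value. Both sides are homogeneous in $(\alpha,\beta)$, so $I_{\alpha,\beta}(P,Q)\le\alpha a^2+\beta b^2$ for all $\alpha,\beta>0$.

If some of the $a_i,b_i$ vanish, the same conclusion follows by adding $\varepsilon$ to all four and letting $\varepsilon\to0$. Lemma 2 now provides the mixture $R$. ◇

One code can in fact serve many sources at once.

*Corollary 1:* Let $D(S\|R_1)\le b_1^2$, $D(S\|R_2)\le a_2^2$ and $(a,b)=(a_1,b_1)\oplus(a_2,b_2)$. Given finitely many $P_i$ with $D(P_i\|R_1)\le a_1^2$ and $Q_j$ with $D(Q_j\|R_2)\le b_2^2$, there is a single $R$ such that, for all $i,j$,
$$D(P_i\|R)\le D(P_i\|R_1)+a^2-a_1^2,\qquad D(Q_j\|R)\le D(Q_j\|R_2)+b^2-b_2^2.$$

*Proof:* The increments $u=a^2-a_1^2$ and $v=b^2-b_2^2$ are nonnegative, and (3) becomes
$$u-v=a_2^2-b_1^2,\qquad\Big(\sqrt{a_1^2+u}-a_1\Big)+\Big(\sqrt{b_2^2+v}-b_2\Big)=b_1+a_2.$$
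The expression $\sqrt{x^2+u}-x$ increases strictly in $u$ and does not increase in $x\ge0$. So lowering $a_1$ and $b_2$ cannot raise $u$ or $v$.

Fix a probability vector on the two families together, and let $\bar P,\bar Q$ be the normalized mixtures within each family. For a family of total weight zero, take any member. By (5), $D(\bar P\|R_1)\le a_1^2$ and $D(\bar Q\|R_2)\le b_2^2$. Apply Theorem 1 with the square roots of these two divergences in place of $a_1,b_2$. It gives an $R$ with
$$D(\bar P\|R)-D(\bar P\|R_1)\le u,\qquad D(\bar Q\|R)-D(\bar Q\|R_2)\le v.$$
By (5), the left sides are the averages of the corresponding differences for the $P_i$ and the $Q_j$. Thus the required bounds hold on average for this $R$. Replacing $R$ by the overall mixture can only lower the average, again by (5). This is condition 2 of Lemma 2. ◇

Call $\Phi$ *balanced* if $\Phi(1,1)\le\Phi(1+k,1-k)$ for all $|k|\le1$.

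*Theorem 2:* Let $\Phi$ be a monotone norm and $N\ge2$.

1. The inequality $d_\Phi(P,Q)\le d_\Phi(P,S)+d_\Phi(S,Q)$ holds throughout $\mathcal F_N$ if and only if $\Phi$ is balanced.
2. If $\Phi(a,b)=\Phi(b,a)$ for all $a,b$, then $d_\Phi$ is a metric.
3. For $0<p\le\infty$, $d_p$ is a metric if and only if $p\ge1$.

*Proof:* We prove the positive assertions here. The case $p<1$ is treated at the end of this section, and the necessity of balance in Section IV.

Put $\varphi(k)=\frac12\Phi(1+k,1-k)$, so that $\Phi(a,b)=(a+b)\,\varphi\big(\frac{a-b}{a+b}\big)$. If $\Phi$ is balanced, the convex function $\varphi$ is smallest at $0$ on $[-1,1]$. Hence $\varphi(tk)\le\varphi(k)$ for $0\le t\le1$.

Take pairs as in Theorem 1; we may assume $T>0$. Let $t=T_1/T$ and $k_i=(a_i-b_i)/T_i$, with $k_i=0$ if $T_i=0$. By (3), $(a-b)/T=t^2k_1+(1-t)^2k_2$. Therefore
$$\Phi(a,b)\le T\big[t\varphi(tk_1)+(1-t)\varphi((1-t)k_2)\big]\le\Phi(a_1,b_1)+\Phi(a_2,b_2).$$
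Theorem 1 and passage to infima give the triangle inequality.

A symmetric norm is balanced by convexity, and it makes $d_\Phi$ symmetric. Clearly $d_\Phi(P,P)=0$. Since norms on $\mathbb R^2$ are equivalent, $d_\Phi\ge c\,d_2$ for some $c>0$, and (5) gives $d_2=D_{PQ}>0$ for $P\ne Q$. ◇

Finiteness of the alphabet is not essential, and neither is commutativity. For normal states of a von Neumann algebra, $D$ denotes Araki's relative entropy. States of a $C^*$-algebra are regarded as normal states of its bidual.

*Theorem 3:* Theorem 1, Corollary 1 and the positive assertions of Theorem 2 hold for probability measures on any measurable space. They also hold for normal states of any von Neumann algebra, and hence for states of any $C^*$-algebra.

*Proof:* For measures, replace the sum in Lemma 3 by an integral of densities. For states we use the following standard facts [10, Ch. 5].

- (a) $D$ is nonnegative, vanishes only for equal states, is jointly lower semicontinuous, and satisfies (5).
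- (b) $D$ does not increase when both states are composed with a normal unital completely positive map.
- (c) Along an increasing sequence of von Neumann subalgebras with weak\* dense union, the divergences of the restrictions converge to the divergence of the states.
- (d) For bounded invertible densities $X,Y$ with respect to a faithful normal tracial state $\tau$, the divergence is $\tau(X\log X-X\log Y)$.

By (a), only Lemma 3 needs a new proof.

*Step 1: bounded invertible densities.* Let $\tau$ be as in (d). For bounded positive invertible $X,Y$ put
$$K^\tau_{\alpha,\beta}(X,Y)=\tau\Big((\alpha+\beta)\log\tfrac{\alpha X+\beta Y}{\alpha+\beta}-\alpha\log X-\beta\log Y\Big).$$
We lift Lemma 1 to $K^\tau$ by the rearrangement method of [13], [17].

The determinant $\exp\tau(\log|X|)$ is multiplicative [5]. So $K^\tau$ is unchanged when both arguments undergo the same invertible congruence, and for a triple $X,Z,Y$ we may assume $X=1$.

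Let $\mu_Y$ be the decreasing rearrangement of $Y$ on $(0,1)$, so that $\tau(f(Y))=\int_0^1f(\mu_Y)$ for continuous $f$. For bounded positive invertible $U,V$ one has
$$\tau(\log(U+V))\ge\int_0^1\log(\mu_U+\mu_V),$$
see [17, Prop. 5.1], which is deduced from [4, Thm. 4.4]. Together with Lemma 1 this gives
$$\begin{aligned}K^\tau_{\alpha,\beta}(1,Y)=\int_0^1K_{\alpha,\beta}(1,\mu_Y)&\le\int_0^1\big[K_{\alpha_1,\beta_1}(1,\mu_Z)+K_{\alpha_2,\beta_2}(\mu_Z,\mu_Y)\big]\\&\le K^\tau_{\alpha_1,\beta_1}(1,Z)+K^\tau_{\alpha_2,\beta_2}(Z,Y).\end{aligned}$$
If $P,Q$ have densities $X,Y$, then (d) and the differentiation that led to (8) give $I_{\alpha,\beta}(P,Q)=\int_0^\infty K^\tau_{\alpha,\beta}(X+t,Y+t)\,dt$. Lemma 3 follows.

*Step 2: arbitrary densities.* Let $P,Q,S$ have densities $X,Y,Z\in L^1(\tau)$, and let $e_n$ be the spectral projection of $X+Y+Z$ for $[0,n]$. The map
$$\Lambda_n(x)=\big(1-\tfrac1n\big)\big[e_nxe_n+\tau(x)(1-e_n)\big]+\tfrac1n\tau(x)1$$
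is normal, unital and completely positive. The densities of $P\circ\Lambda_n$, $Q\circ\Lambda_n$ and $S\circ\Lambda_n$ lie between $1/n$ and $n+1$. These states converge in norm to $P,Q,S$, because $e_n\uparrow1$. Apply Step 1 to them, using (b) on the right side of Lemma 3 and lower semicontinuity on the left.

*Step 3: no trace.* Compressing to the support of $P+Q+S$ changes none of the divergences involved. So we may assume that the algebra $\mathcal M$ has a faithful normal state.

Haagerup's reduction theorem [7, Thm. 2.1] then provides a von Neumann algebra $\mathcal N\supset\mathcal M$, a normal conditional expectation $E:\mathcal N\to\mathcal M$, and increasing von Neumann subalgebras $\mathcal N_n$ with weak\* dense union in $\mathcal N$, each carrying a faithful normal tracial state.

Composition with $E$ preserves $D$, by (b) applied to $E$ and to the inclusion. Step 2 proves Lemma 3 for the restrictions of $P\circ E$, $Q\circ E$, $S\circ E$ to $\mathcal N_n$, and (c) lets us pass to the limit. ◇

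Finally we find the maximum of $d_\Phi$. The choice $R=\frac12(P+Q)$ shows that $d_\Phi\le\Phi(1,1)\sqrt{\log2}$.

Let $P,Q\in\mathcal F_N$ have disjoint supports. The log-sum inequality shows that every $(a,b)\in\mathcal A(P,Q)$ satisfies
$$e^{-a^2}+e^{-b^2}\le1.\tag9$$
With $a=c+x$ and $b=c-x$, the logarithm of the left side is $\log2-c^2-x^2+\log\cosh(2cx)$. This is concave in $x^2\in[0,c^2]$ and positive at $x^2=c^2$. So (9) forces it to be nonpositive at $x=0$, which means $a+b\ge2\sqrt{\log2}$. For balanced $\Phi$, the bound $\Phi(1,1)\sqrt{\log2}$ is therefore attained.

Now let $p<1$. On the closed set (9) both radii are positive, so $(a^p+b^p)^{1/p}>a+b$ there, and the left side attains its minimum on that set. Thus $d_p(P,Q)>2\sqrt{\log2}$. But for $S=R=\frac12(P+Q)$, both $d_p(P,S)$ and $d_p(S,Q)$ are at most $\sqrt{\log2}$. The triangle inequality fails.

## IV. Asymptotic approximation

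Let $Q\in\mathcal F_N$ be strictly positive, let $P\to Q$, and write $\chi^2=\sum_j(p_j-q_j)^2/q_j$. For $R=wP+(1-w)Q$, Taylor's formula gives $D(P\|R)\sim\frac12(1-w)^2\chi^2$ and $D(Q\|R)\sim\frac12w^2\chi^2$, uniformly in $w$. By Lemma 2 only such $R$ matter. For balanced $\Phi$ we obtain
$$d_\Phi^2(P,Q)\sim\tfrac18\Phi(1,1)^2\chi^2.$$

The next order explains the quantity $a^2-b^2$. It suffices to consider $N=2$, since by Lemma 2 unused letters do not change $\mathcal A$. Let $P_x=(x,1-x)$ and $g(x)=1/(x(1-x))$. Fix $x_0\in(0,1)$ and use the coordinate $\theta(x)=\int_{x_0}^x\sqrt{g/2}$. Up to factors $1+O((x-y)^2)$,
$$D(P_x\|P_y)=\int_y^x(x-u)g(u)\,du\approx\tfrac12(x-y)^2g\big(\tfrac{x+2y}3\big),\qquad(\theta(x)-\theta(y))^2\approx\tfrac12(x-y)^2g\big(\tfrac{x+y}2\big).$$
If all coordinates are $O(\varepsilon)$ and $\Delta=\theta(x)-\theta(y)$, it follows that
$$\sqrt{D(P_x\|P_y)}=|\Delta|\big(1+\gamma\Delta+O(\varepsilon^2)\big),\qquad\gamma=\frac{1-2x_0}{6\sqrt{2x_0(1-x_0)}}.$$
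Both signs of $\gamma$ are available.

Let $Q$ lie at coordinate distance $h>0$ to the right of $P$, and let $R$ lie between them at distance $\lambda$ from $P$. Then
$$a=\sqrt{D(P\|R)}=\lambda-\gamma\lambda^2+O(\varepsilon^3),\qquad b=\sqrt{D(Q\|R)}=h-\lambda+\gamma(h-\lambda)^2+O(\varepsilon^3).$$
Hence, uniformly over mixtures $R$,
$$G(a,b):=a+b+\gamma(a^2-b^2)=h+O(\varepsilon^3).\tag{10}$$
As $R$ moves from $P$ to $Q$, the ratio $k=(a-b)/(a+b)$ moves continuously from $-1$ to $1$.

We can now finish the proof of Theorem 2. By (10), $a+b=h-\gamma kh^2+O(\varepsilon^3)$, so
$$d_\Phi(P,Q)=\min_{|k|\le1}\varphi(k)(h-\gamma kh^2)+O(\varepsilon^3).$$
If $\Phi$ is not balanced, the minimizers of $\varphi$ on $[-1,1]$ form a closed interval $J$ with $0\notin J$. Choose the sign of $\gamma$ so that $\sigma=\min_{k\in J}(-\gamma k)>0$. As $h\to0$, the minimizing $k$ in the last display approach $J$. For $h\in\{\varepsilon,2\varepsilon\}$ this gives
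$$d_\Phi(P,Q)=(h+\sigma h^2)\min\varphi+o(\varepsilon^2).$$
Placing $P,S,Q$ at $0,\varepsilon,2\varepsilon$, we find for small $\varepsilon$
$$d_\Phi(P,Q)-d_\Phi(P,S)-d_\Phi(S,Q)=2\sigma\varepsilon^2\min\varphi+o(\varepsilon^2)>0.\qquad◇$$

The same expansion shows that (3) is the best scale invariant rule.

*Theorem 4:* Fix nonzero pairs $(a_1,b_1),(a_2,b_2)$ with composition $(a,b)$, and a pair $(a',b')\in[0,\infty)^2$. Suppose that for all $\varepsilon>0$ and all $P,S,Q\in\mathcal F_2$,
$$\varepsilon(a_1,b_1)\in\mathcal A(P,S),\quad\varepsilon(a_2,b_2)\in\mathcal A(S,Q)\quad\Longrightarrow\quad\varepsilon(a',b')\in\mathcal A(P,Q).$$
Then either $(a',b')=(a,b)$ or $a'+b'>a+b$.

*Proof:* Near the origin, $G$ increases strictly in each variable. Put $h_i=G(\varepsilon a_i,\varepsilon b_i)-C\varepsilon^3$ and place $P,S,Q$ at $0,h_1,h_1+h_2$. For small $\varepsilon$ the error constant in (10) does not depend on $C$, and we take $C$ larger than it.

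Some mixture of $P$ and $S$ has radii proportional to $(a_1,b_1)$. By (10), its value of $G$ is below $G(\varepsilon a_1,\varepsilon b_1)$. Hence $\varepsilon(a_1,b_1)\in\mathcal A(P,S)$, and likewise $\varepsilon(a_2,b_2)\in\mathcal A(S,Q)$.

The hypothesis, Lemma 2, (10) and (3) now give
$$G(\varepsilon a',\varepsilon b')\ge h_1+h_2-O(\varepsilon^3)=G(\varepsilon a,\varepsilon b)-O(\varepsilon^3).$$
The terms of order $\varepsilon$ show that $a'+b'\ge a+b$. In case of equality, the terms of order $\varepsilon^2$ show that $\gamma(a'^2-b'^2)\ge\gamma(a^2-b^2)$ for both signs of $\gamma$. So $(a',b')=(a,b)$. ◇

## V. Discussion

The metric property of $d_2$ is due to Endres and Schindelin [3] and, independently, to Österreicher and Vajda [12]. Okamura [11] showed that the exponent $\frac12$ on the Jensen–Shannon divergence cannot be raised. Fuglede and Topsøe [6] embedded the classical metric in Hilbert space. We make no such claim for $d_\Phi$. For quantum states an embedding is already impossible for $d_2$ in dimension three [17].

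Virosztek [16] and Sra [14] proved the metric property of $d_2$ for matrices, and Zhang [17] extended it to $C^*$-algebras with a faithful tracial state. The integral (8) and the rearrangement in Step 1 come from this line of work, which treats equal weights. Lemma 1 supplies the inequality between unequal weights that controls the whole trade-off curve. Theorem 3 removes the trace assumption for states, and so includes the type III algebras.

The closest earlier work on a non-Euclidean cost is that of Chen, Chen and Rao [1]. They studied the capacity $d_\infty^2$ of a channel with two inputs and proved that its power $1/e$ is a metric. According to [9], they conjectured that square roots suffice for a class of Bregman divergences. The Kullback–Leibler instance is an endpoint of Theorem 2. More generally, Theorem 2 shows that Nielsen's symmetrization [9] of $D$ by the power mean of order $r>0$ is a squared metric exactly when $r\ge\frac12$.

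Theorem 1 also gives statements that involve no norm. For example, $(0,b_1)\oplus(a_2,0)=(a_2,b_1)$. So whenever $D(S\|P)$ and $D(S\|Q)$ are finite, some mixture $R$ of $P$ and $Q$ satisfies
$$D(P\|R)\le D(S\|Q),\qquad D(Q\|R)\le D(S\|P).$$
Theorem 4 concerns only rules that hold at every scale. Better rules for radii of a fixed size are not excluded.

There is a Bayesian reading as well. The quantity $I_{w,1-w}(P,Q)$ is the expected information gained from one observation when deciding between $P$ and $Q$ with prior $(w,1-w)$. By Lemma 2, $(a,b)\in\mathcal A(P,Q)$ means that this gain is at most $wa^2+(1-w)b^2$ for every prior. The theorem of [3] compares three decision problems at the uniform prior. Theorem 1 compares them at all priors simultaneously.
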